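# HIGH-ACCURACY CONVEX OPTIMAL CONTROL OF FIXED DIMENSION IN POLYLOGARITHMIC PARALLEL TIME AND NEARLY LINEAR WORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\sum_{j=1}^N f_j(x_{j-1},x_j)$, where the $x_j$ range over the unit ball of $R^d$ and the $f_j$ are convex, 1-Lipschitz in each argument, and known only through their values. Let $\Lambda=\log(N/\varepsilon)$. For every fixed $d$ we give a deterministic algorithm that finds an $\varepsilon$-optimal solution with $N\Lambda^{O(d^2)}$ real arithmetic operations and evaluations, in parallel time $\Lambda^{O(d^2)}$. No smoothness, strong convexity or nondegeneracy is assumed. It follows that convex optimal control problems with linear dynamics and bounded controls can be solved to high accuracy in polylogarithmic parallel time and nearly linear work, provided that the state and control dimensions are fixed and the data and transition matrices are polynomially bounded. Extensions cover convex programs of fixed pathwidth and convex-concave chains. The proof rests on an alternative: either the two ends of a time interval are nearly decoupled, or one state coordinate can be eliminated throughout the interval.

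## 1. Introduction.

This paper is concerned with the problem

$$\text{minimize } F(x)=\sum_{j=1}^N f_j(x_{j-1},x_j)\qquad\text{subject to } x_0,\dots,x_N\in B, \tag{1}$$

where $B$ is the closed unit ball of $R^d$, and each $f_j$ is convex on $B\times B$ and satisfies

$$|f_j(a,b)-f_j(p,q)|\le |a-p|+|b-q|. \tag{2}$$

We call such a list of functions a *chain of width $d$*. Other radii and Lipschitz constants are handled by scaling, and constraints by penalties. The main example is optimal control with linear dynamics, convex costs and bounded controls, where $N$ is the horizon and $d$ the state dimension.

When the costs are quadratic and there are no inequalities, one Riccati sweep solves the control problem. A sweep can be carried out in parallel time $O(\log N)$ [2]–[4]. Bertsekas [1] introduced the projected Newton method in order to make bounds on the variables nearly free of charge. Each of its iterations is one sweep and may activate any number of bounds. In his experiments, with $N$ up to 10,000, the exact solution was always reached within 23 iterations. This raises the question of whether some method can *guarantee* a number of sweeps that is essentially independent of $N$.

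The method of [1] does not. Apply it, starting from zero, to

$$\text{minimize }\ \tfrac12\sum_{i=1}^N(x^i-x^{i-1})^2+N^{-2}\sum_{i=1}^N x^i\qquad\text{subject to } x\ge0,\quad x^0=1.$$

A zero coordinate with zero neighbors has a positive partial derivative and stays at zero. After $k<N$ iterations we therefore have $x^{k+1}=0$, and the cost is at least $1/(2k+2)$. The optimal value is below $1/N$, so about $N/4$ iterations are needed to reach accuracy $1/N$.

Bounds that do not grow with $N$ are available locally [5], or under hypotheses that force perturbations to decay along the horizon [6]. Without such hypotheses the situation is as follows.

- Interior point methods need $O(\sqrt N\log(N/\varepsilon))$ Newton steps [7], each of which is a Riccati sweep [8].
- Dong, Lee and Ye [9] obtain nearly linear expected sequential time for small treewidth, but still take on the order of $\sqrt N$ successive steps. They observe [9, §1.2.3] that a nearly size-independent iteration count appears to require a substantially different algorithm.
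- Dong et al. [10] minimize general decomposable convex functions with a nearly linear number of subgradient queries. The queries are chosen adaptively, one term at a time, with polynomial computational overhead.
- Dynamic programming on a grid, and the known bounds for dual dynamic programming [11], cost a power of $1/\varepsilon$.

We answer the question affirmatively for every fixed width. With $\Lambda=\log(N/\varepsilon)$, we solve (1) to accuracy $\varepsilon$ in

$$O\big((\log N)^{7d}\Lambda\big)\ \text{rounds},\qquad N\Lambda^{O(d^2)}\ \text{work},\qquad \Lambda^{O(d^2)}\ \text{depth} \tag{3}$$

(Proposition 6). Here *work* counts real arithmetic operations, comparisons, square roots and evaluations of the $f_j$. *Depth* is parallel time. In a *round*, each stage $j$ independently performs computations that involve $f_j$ and no other cost function. We know of no earlier method that combines nearly linear work with depth polylogarithmic in both $N$ and $1/\varepsilon$, even for quadratic control problems. The algorithm is not of Newton type, its constants are very large, and we have not implemented it.

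The algorithm keeps, for each $j$, one ellipsoid containing the optimal state and another containing an optimal costate. The two are polar to each other up to a factor $\tau$, and each iteration halves $\tau$ for all $j$ at once. For this it is enough to know the rescaled cost-to-arrive and cost-to-go within a fixed tolerance, up to additive constants.

Tables of value functions can be merged over dyadic intervals, as in [4], but the error doubles at each merger. We control it by the following alternative.

- The two ends of the interval may be nearly decoupled. Then whatever lies beyond the interval contributes only a constant.
- Otherwise there are a primal and a dual displacement whose inner product stays away from zero throughout the interval. Then one coordinate of every optimal trajectory has bounded total variation and can be priced out. This leaves problems of width $d-1$, and solving them erases the accumulated error.

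The pricing step uses the multiplicative weights scheme of [12], [13]. Localization by ellipsoids is classical [14], and the maximal determinant basis used below is the barycentric spanner of [15]. The induction on width was suggested by Simon's factorization forests [16].

Section 2 contains the algorithm and its analysis. Section 3 treats bounded pathwidth, linear constraints and saddle points, and §4 treats optimal control.

The Euclidean norm is $|\cdot|$, and logarithms are to base 2. Multiplicative constants in $O(\cdot)$ may depend on $d$, while the constants in exponents are absolute. We assume $N\ge2$ and $0<\varepsilon\le\frac12$.

## 2. An algorithm for minimizing a chain.

**Conjugate chains.** Let $h_1,\dots,h_n$ be a chain. A *trajectory* is a point $x=(x_0,\dots,x_n)$ of $B^{n+1}$. Put

$$H(x)=\sum_j h_j(x_{j-1},x_j),\qquad V(a,b)=\min\{H(x)\mid x_0=a,\ x_n=b\}.$$

A trajectory is *$\delta$-optimal* if $H(x)\le V(x_0,x_n)+\delta$. Define

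$$h_j^\#(\alpha,\beta)=\max_{a,b\in B}\{\langle\beta,b\rangle-\langle\alpha,a\rangle-h_j(a,b)\}.$$

These functions again form a chain, with associated functions $H^\#$ and $V^\#$. We call its trajectories *dual*.

PROPOSITION 1. (a) *For all $a,b\in R^d$,*

$$h_j^{\#\#}(a,b)=\min_{p,q\in B}\{h_j(p,q)+|a-p|+|b-q|\}. \tag{4}$$

*This function is convex, satisfies* (2), *agrees with $h_j$ on $B\times B$, and does not increase when its arguments are projected on $B$.*

(b) *For all $a,b\in B$,*

$$V(a,b)=\max_{\alpha,\beta\in B}\{\langle\beta,b\rangle-\langle\alpha,a\rangle-V^\#(\alpha,\beta)\}. \tag{5}$$

*Proof.* Formula (4) follows from the minimax theorem. The other assertions in (a) follow from (4), (2) and the nonexpansiveness of projection.

For (b), write each $h_j=h_j^{\#\#}$ as a maximum over its own pair $(\alpha_j,\beta_j)$, and minimize first over $x_1,\dots,x_{n-1}$. This gives

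$$V(a,b)=\max\Big\{\langle\beta_n,b\rangle-\langle\alpha_1,a\rangle-\sum_j h_j^\#(\alpha_j,\beta_j)-\sum_{j<n}|\beta_j-\alpha_{j+1}|\Big\}.$$

Since $h_{j+1}^\#$ satisfies (2), nothing is lost by taking $\alpha_{j+1}=\beta_j$. Q.E.D.

From now on $h_j$ is extended to $R^d\times R^d$ by (4). By (5), $V$ satisfies (2), and by symmetry so does $V^\#$. For a dual trajectory $v$ and any points $x_j\in R^d$, define the gaps

$$\gamma_j(x,v)=h_j(x_{j-1},x_j)+h_j^\#(v_{j-1},v_j)-\langle v_j,x_j\rangle+\langle v_{j-1},x_{j-1}\rangle\ge0,$$

$$\Gamma(x,v)=\sum_j\gamma_j(x,v)=H(x)+H^\#(v)-\langle v_n,x_n\rangle+\langle v_0,x_0\rangle .$$

For fixed $a,b$, the quantity $V(a,b)+V^\#(\alpha,\beta)-\langle\beta,b\rangle+\langle\alpha,a\rangle$ vanishes at some $(\alpha,\beta)$ and is 2-Lipschitz in each of $\alpha,\beta$. It is therefore at most 8, and

$$\Gamma(x,v)\le10\quad\text{whenever $x$ and $v$ are 1-optimal.} \tag{6}$$

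Direct substitution shows that $\pi_j=\langle v_j-\tilde v_j,x_j-\tilde x_j\rangle$ satisfies

$$\pi_j-\pi_{j-1}=\gamma_j(x,\tilde v)+\gamma_j(\tilde x,v)-\gamma_j(x,v)-\gamma_j(\tilde x,\tilde v). \tag{7}$$

**Stage computations.** Every function used by the algorithm is obtained from a single $f_j$ by a few nested convex programs of small dimension. The following standard fact suffices to evaluate them.

PROPOSITION 2. *Let $\phi$ be convex and continuous on a product of balls of total dimension $k$, with $\max\phi-\min\phi\le\Omega$. With $O(\log(2+\Omega/e))^k$ evaluations of error at most $e$, one can find a point whose true and computed values are both within $5^ke$ of $\min\phi$.*

*Proof.* Let $k=1$. Repeatedly evaluate at the two trisection points of the current interval, and discard the outer third next to the larger computed value. By convexity, the value at a discarded point is at least the value at the adjacent trisection point minus $2e$.

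Shrink the original interval about a minimizer by the factor $\min\{1,e/\Omega\}$. On the shrunken interval $\phi\le\min\phi+e$, and after $O(\log(2+\Omega/e))$ steps one of its points has been discarded. Thus some computed value is at most $\min\phi+4e$. Return the point with the best computed value.

For $k>1$, apply this to the minimum over all coordinates but the first, which is evaluated recursively. Q.E.D.

**Removal of one coordinate.** Let $0<\sigma\le1$. A *witness* for the chain $h$ consists of 1-optimal trajectories $u,\tilde u$ and 1-optimal dual trajectories $v,\tilde v$ such that

$$\langle v_t-\tilde v_t,\ \tilde u_t-u_t\rangle\ge\sigma\qquad\forall\, t=0,\dots,n. \tag{8}$$

With the roles of the two pairs exchanged, it is also a witness for $h^\#$. Set $K=400/\sigma^2$.

PROPOSITION 3. *Suppose that a witness is given for a chain of width $d\ge1$ with $n\ge2$ stages. Let $a,b\in B$ and $0<\delta\le1$. Then a $\delta$-optimal trajectory with ends $a,b$ can be found by solving successively $m=O(\sigma^{-8}\delta^{-4}\log n)$ problems of the form* (1). *Each has $n$ stages and width $d-1$, and is solved to accuracy $\delta/(12K)$.*

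*Proof.* Put

$$c=\tfrac12(u+\tilde u),\qquad w=\tfrac12(\tilde u-u),\qquad k=\tfrac12(v-\tilde v),\qquad \rho_t=\langle k_t,w_t\rangle\ge\sigma/4 .$$

Every $x_t\in B$ has a unique decomposition

$$x_t=c_t+z_t+\lambda_tw_t,\qquad z_t\perp k_t,\qquad \lambda_t=\langle k_t,x_t-c_t\rangle/\rho_t,$$

and $|\lambda_t|,|z_t|\le 2+8/\sigma\le K$. Let $(z_0,\lambda^a)$ and $(z_n,\lambda^b)$ be the components of $a$ at time 0 and of $b$ at time $n$.

Let $x^{\rm o}$ be an optimal trajectory with ends $a,b$, and put $\Gamma^{\rm o}=\Gamma(x^{\rm o},v)\in[0,10]$. By convexity and (6), $\Gamma(c,v)$ and $\Gamma(c,\tilde v)$ are at most 10. By (6) and (7), the sequence $\langle k_t,x_t^{\rm o}-c_t\rangle$ has total variation at most 20, and $\rho_t$ has total variation at most 10. The first sequence is bounded by 2, so the components of $x^{\rm o}$ satisfy

$$\sum_t|\lambda_t-\lambda_{t-1}|\le 80/\sigma+320/\sigma^2\le K. \tag{9}$$

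*Step 1: relaxation.* We give each stage its own copies of the coordinate $\lambda$. A *relaxed point* $\omega$ consists of vectors $z_t\perp k_t$ with $|z_t|\le K$ for $0<t<n$, and of scalars $\lambda_t^-,\lambda_t^+\in[-K,K]$ for $1\le t\le n$.

Write $\gamma_t(x,v)=g_t(x_{t-1},x_t)$. The function $g_t$ is convex, nonnegative and 2-Lipschitz in each argument. Define

$$G(\omega)=\sum_t g_t\big(c_{t-1}+z_{t-1}+\lambda_t^-w_{t-1},\ c_t+z_t+\lambda_t^+w_t\big),\qquad T(\omega)=\sum_t|\lambda_t^+-\lambda_t^-|,$$

$$\ell_t=\lambda^a+\sum_{s\le t}(\lambda_s^+-\lambda_s^-),\qquad e_t=\ell_t-\lambda_t^+\ \ (1\le t\le n),\qquad e_{n+1}=\ell_n-\lambda^b .$$

The vector $e(\omega)$ is affine in $\omega$, and $\|e(\omega)\|_\infty\le2K+T(\omega)$. By (9), $x^{\rm o}$ yields a relaxed point with $G=\Gamma^{\rm o}$, $e=0$ and $T\le K$.

*Step 2: the priced problem.* For $\|p\|_1\le1$ let

$$L_p(\omega)=G(\omega)+30\langle p,e(\omega)\rangle .$$

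Put $\delta_1=\delta/3$, $\nu=\delta_1/K$ and $W=65K/\nu$.

In $L_p+\nu T$, the pair $\lambda_t^\pm$ occurs only in the $t$th term of $G$, in the $t$th term of $T$, and linearly. Minimizing over these pairs leaves a sum of convex functions of $(z_{t-1},z_t)$, each 2-Lipschitz in either argument. Choose orthonormal bases of the spaces $k_t^\perp$, and divide the variables by $K$ and the values by $2K$. The result is a chain of width $d-1$, whose first and last stages ignore their outer arguments. If $d=1$ it has no variables.

Solve this chain to accuracy $\delta_1/(4K)$, and recover each pair $\lambda_t^\pm$ to accuracy $\delta_1/(2n)$ in value. We obtain $\omega$ with

$$L_p(\omega)+\nu T(\omega)\le\Gamma^{\rm o}+2\delta_1 .$$

The relaxed point $0$ has $G\le10+4K$ and $\|e\|_\infty\le2K$, so $L_p(0)\le65K$. If $T(\omega)>W$, replace $\omega$ by $s\omega$, where $s=W/T(\omega)$. By convexity,

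$$L_p(s\omega)\le s(\Gamma^{\rm o}+2\delta_1)-\nu W+65K\le\Gamma^{\rm o}+2\delta_1 .$$

In either case we end with

$$L_p(\omega)\le\Gamma^{\rm o}+2\delta_1,\qquad\|e(\omega)\|_\infty\le2W. \tag{10}$$

*Step 3: choice of prices.* We use the multiplicative weights bound [13, Thm. 2.1], applied to the $2n+2$ signed coordinates. It states the following. Let $m\ge4\ln(2n+2)$, and let vectors $e^1,\dots,e^m$ with $\|e^i\|_\infty\le E$ be revealed one at a time. The rule chooses each $p^i$, with $\|p^i\|_1\le1$, before $e^i$ is revealed, and guarantees

$$\Big\|\frac1m\sum_ie^i\Big\|_\infty\le\frac1m\sum_i\langle p^i,e^i\rangle+2E\sqrt{\frac{\ln(2n+2)}m}.$$

Answer each $p^i$ with a point $\omega^i$ satisfying (10), and take $e^i=e(\omega^i)$ and $E=2W$. Choose $m$ so that 30 times the last term is at most $\delta_1$. This is the number in the statement. The average $\omega$ of the $\omega^i$ then satisfies

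$$G(\omega)+30\theta\le\Gamma^{\rm o}+\delta,\qquad\text{where }\theta=\|e(\omega)\|_\infty. \tag{11}$$

Since $G\ge0$, we have $\theta<1$.

*Step 4: rounding.* Using the components of this $\omega$, set

$$x_t=c_t+(1-\theta)(z_t+\ell_tw_t),\qquad t=0,\dots,n.$$

We have $\ell_{t-1}=\lambda_t^-+e_t$ and $\ell_t=\lambda_t^++e_t$, with the same shift $e_t$ at both ends of stage $t$. Hence $(x_{t-1},x_t)$ is a convex combination, with weights $1-\theta$ and $\theta$, of the argument of $g_t$ in $G(\omega)$ and the point

$$(c_{t-1}+r_tw_{t-1},\ c_t+r_tw_t),\qquad r_t=(1-\theta)e_t/\theta\in[-1,1].$$

(If $\theta=0$, take $r_t=0$.) This point lies on the segment from $(u_{t-1},u_t)$ to $(\tilde u_{t-1},\tilde u_t)$. The value of $g_t$ there is at most $\gamma_t(u,v)+\gamma_t(\tilde u,v)$, so (6) gives

$$\Gamma(x,v)\le G(\omega)+20\theta .$$

Also $|x_0-a|\le2\theta$ and $|x_n-b|\le3\theta$. Replacing the ends by $a$ and $b$ increases $\Gamma$ by at most $10\theta$, and (11) then gives $\Gamma(x,v)\le\Gamma^{\rm o}+\delta$. With the ends fixed, $\Gamma(\cdot,v)-H$ is constant. Therefore $H(x)\le V(a,b)+\delta$. Finally, project the $x_t$ on $B$ and use Proposition 1(a). Q.E.D.

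**Value functions up to a constant.** Now let $h$ have $N$ stages, where $N$ is a power of 2. Write $V_I$ for the value function of the stages in an interval $I$, and put

$$L_j(x)=V_{[0,j]}(0,x),\qquad R_j(x)=V_{[j,N]}(x,0).$$

Fix

$$\sigma=\frac1{164\,d^2},\qquad\delta=\frac{\sigma}{64\log N},$$

and a set $S\subset B$ that contains 0 and meets every closed ball of radius $\delta$ centered in $B$. We can take $|S|=O(\log N)^d$.

We process the dyadic intervals in order of increasing length, treating those of equal length in parallel. Some intervals are declared *good*. For a good interval $I$ and each pair of ends in $S\times S$, we store a $\delta$-optimal trajectory and its cost, evaluated within $\delta$. These costs form a table $U_I$ with $|U_I-V_I|\le2\delta$. We store the same data for $h^\#$. Intervals of length one are good.

Suppose that both halves $I_1,I_2$ of $I$ are good. For $a,b\in S$, join the stored trajectories at a point $s\in S$ minimizing $U_{I_1}(a,s)+U_{I_2}(s,b)$. The result is $8\delta$-optimal: restricting the junction to $S$ costs $2\delta$, the table errors cost $4\delta$, and the evaluation errors cost $2\delta$. Do the same for $h^\#$. Then test (8) on all quadruples of joined trajectories.

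- If a witness is found, apply Proposition 3 to $h$ and $h^\#$ on $I$, for all pairs of ends in $S\times S$, and declare $I$ good.
- If none is found, declare $I$ *opaque*.

An interval with a half that is not good is skipped. Thus every dyadic interval that is not good contains an opaque one.

PROPOSITION 4. (a) *If $I$ is opaque, then for all $a,b\in B$,*

$$|V_I(a,b)-V_I(a,0)-V_I(0,b)+V_I(0,0)|\le\sigma+48\delta .$$

(b) *For each $0<j<N$, tables $\hat L_j,\hat R_j$ on $S$ can be formed from $O(\log N)$ of the stored tables, such that each differs from $L_j$, respectively $R_j$, by a constant plus an error of absolute value at most $2\sigma$.*

*Proof.* (a) Number the times in $I$ from 0 to $n$, and let $a,\tilde a,b,\tilde b\in S$. Let $u$ be the joined trajectory from $a$ to $b$, and $\tilde u$ the one from $\tilde a$ to $\tilde b$. Round a maximizer in (5) for the pair $(a,\tilde b)$ to $S\times S$, which costs at most $4\delta$. The joined dual trajectory $v$ with the rounded ends satisfies

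$$\langle v_n,\tilde b\rangle-\langle v_0,a\rangle-H^\#(v)\ge V_I(a,\tilde b)-12\delta .$$

Let $H_{\le t}$ and $H_{>t}$ denote partial sums of $H$. Adding the inequalities $\gamma_j(u,v)\ge0$ for $j\le t$ and $\gamma_j(\tilde u,v)\ge0$ for $j>t$ gives

$$H_{\le t}(u)+H_{>t}(\tilde u)+\langle v_t,\tilde u_t-u_t\rangle\ge V_I(a,\tilde b)-12\delta .$$

Choosing $\tilde v$ in the same way for $(\tilde a,b)$ gives

$$H_{\le t}(\tilde u)+H_{>t}(u)-\langle\tilde v_t,\tilde u_t-u_t\rangle\ge V_I(\tilde a,b)-12\delta .$$

Since $u$ and $\tilde u$ are $8\delta$-optimal, it follows that for every $t$

$$\langle v_t-\tilde v_t,\tilde u_t-u_t\rangle\ge V_I(a,\tilde b)+V_I(\tilde a,b)-V_I(a,b)-V_I(\tilde a,\tilde b)-40\delta .$$

The quadruple is not a witness, so the left side is below $\sigma$ for some $t$. The alternating sum of four values is therefore at most $\sigma+40\delta$. Exchanging $b$ and $\tilde b$ gives the same bound for its negative. Passing from $S$ to $B$ adds at most $8\delta$.

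(b) Suppose that $[0,j]$ contains an opaque interval, and let $J=[p,q]$ be the one with the largest $q$. Express $L_j(x)$ as a minimum over the states $a,b$ at times $p,q$. By (a), we may replace $V_J(a,b)$ by $V_J(a,0)-V_J(0,0)+V_J(0,b)$ with error at most $\sigma+48\delta$. The minimization over $a$ then contributes only a constant. So, up to this error, $L_j(x)$ is a constant plus $V_{[p,j]}(0,x)$. If $[0,j]$ contains no opaque interval, the same holds with $p=0$.

The two halves of $J$ are good, and so is every dyadic interval in $[q,j]$. Hence in either case $[p,j]$ is a union of at most $2\log N+2$ consecutive good intervals. Compose their tables by minimizing over junctions in $S$. Each table and each junction contributes an error of at most $2\delta$. The total error is at most

$$\sigma+48\delta+4\delta(2\log N+2)\le2\sigma .$$

The argument for $R_j$ is symmetric. Q.E.D.

**The outer iteration.** We return to (1). By adding zero stages at both ends, we may assume that $N$ is a power of 2 and $f_1=f_N=0$. This multiplies $N$ by at most 4. Put $\mu=\varepsilon/(2N)$, and for $j<N$ replace $f_j(a,b)$ by $\frac12f_j(a,b)+\frac\mu2|b|^2$. The result is still a chain. Let $x^*$ be its minimizer with $x_0^*=x_N^*=0$.

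The point $x^*$ is within $\varepsilon/2$ of optimal for the original problem. It therefore suffices to find each $x_j^*$, $0<j<N$, within $\varepsilon/(4N)$.

By Proposition 1(b), some dual trajectory $y^*$ has zero gap with $x^*$. Since $f_1$ and $f_N$ ignore their outer arguments, we can take $y_0^*=y_N^*=0$. For $p,q\in B$ we then have

$$f_j(p,q)\ge f_j(x_{j-1}^*,x_j^*)-\langle y_{j-1}^*,p-x_{j-1}^*\rangle+\langle y_j^*,q-x_j^*\rangle+\tfrac\mu2|q-x_j^*|^2, \tag{12}$$

where the last term is omitted for $j=N$.

The algorithm maintains a scalar $\tau>0$, vectors $\bar x_j,\bar y_j$ and invertible matrices $M_j$ such that

$$x_j^*=\bar x_j+M_j\xi_j^*,\qquad y_j^*=\bar y_j+\tau M_j^{-T}\eta_j^*,\qquad\text{with }\xi_j^*,\eta_j^*\in B. \tag{13}$$

Initially $\tau=1$, $\bar x_j=\bar y_j=0$ and $M_j=I$. The vectors and matrices at $j=0$ and $j=N$ are never changed. Define

$$\tilde f_j(p,q)=\tau^{-1}\big[f_j(p,q)+\langle\bar y_{j-1},p\rangle-\langle\bar y_j,q\rangle\big],$$

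$$h_j(a,b)=\min_{p,q\in B}\Big\{\tilde f_j(p,q)+\big|M_{j-1}^{-1}(p-\bar x_{j-1})-a\big|+\big|M_j^{-1}(q-\bar x_j)-b\big|\Big\}. \tag{14}$$

The functions $h_j$ form a chain of width $d$. Write $\tilde f_j^*=\tilde f_j(x_{j-1}^*,x_j^*)$. By (12) and (13), the expression in braces is at least

$$\tilde f_j^*-\langle\eta_{j-1}^*,a-\xi_{j-1}^*\rangle+\langle\eta_j^*,b-\xi_j^*\rangle+\frac{\mu}{2\tau}|q-x_j^*|^2, \tag{15}$$

with the same convention for $j=N$. Also $h_j(\xi_{j-1}^*,\xi_j^*)\le\tilde f_j^*$. Sum these inequalities on either side of $j$, and use $\xi_0^*=\xi_N^*=0$. For all $x\in B$ we obtain

$$L_j(x)\ge L_j(\xi_j^*)+\langle\eta_j^*,x-\xi_j^*\rangle,\qquad R_j(x)\ge R_j(\xi_j^*)-\langle\eta_j^*,x-\xi_j^*\rangle, \tag{16}$$

where $L_j,R_j$ belong to the chain (14).

PROPOSITION 5. *From the tables of Proposition* 4 *for the chain* (14), *one can compute, independently for each $j$, new data for which* (13) *holds with $\tau/2$ in place of $\tau$. The norms of $M_j$ and $M_j^{-1}$ grow by a factor of at most $O(\log N)$.*

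*Proof.* Fix $0<j<N$ and drop the index. For $x,y\in S$ define the nonnegative quantities

$$D^L(x,y)=\max_{p\in S}\{\hat L(x)-\hat L(p)+\langle y,p-x\rangle\},\qquad D^R(x,y)=\max_{p\in S}\{\hat R(x)-\hat R(p)-\langle y,p-x\rangle\}.$$

Their sum $D(x,y)$ is a function of $x$ plus a function of $y$. Let $X$ and $Y$ be the two projections of the set

$$\{(x,y)\in S\times S\mid D(x,y)\le10\sigma\}.$$

Take $x^\circ,y^\circ\in S$ within $\delta$ of $\xi^*,\eta^*$. By (16) and Proposition 4(b), each of $D^L(x^\circ,y^\circ)$ and $D^R(x^\circ,y^\circ)$ is at most $4\sigma+4\delta\le5\sigma$. Hence $x^\circ\in X$ and $y^\circ\in Y$.

Since $D$ is separable and nonnegative, $D\le20\sigma$ on all of $X\times Y$. Choose any $\hat x\in X$ and $\hat y\in Y$. For $x\in X$ and $y\in Y$,

$$|\langle x-\hat x,y-\hat y\rangle|=|D^L(x,\hat y)+D^L(\hat x,y)-D^L(x,y)-D^L(\hat x,\hat y)|\le40\sigma. \tag{17}$$

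Consider the vectors of $X-\hat x$ together with $\delta$ times the coordinate vectors. Choose $d$ of them as the columns of a matrix $C$ with maximal $|\det C|$. By Cramer's rule, $C^{-1}$ maps all these vectors into $[-1,1]^d$. Thus $\|C^{-1}\|\le d/\delta$, and

$$|C^{-1}(\xi^*-\hat x)|\le\sqrt d+d\le2d .$$

By (17), each column of $C$ has inner product at most $40\sigma+2\delta\le41\sigma$ in absolute value with $\eta^*-\hat y$. So $A=2dC$ satisfies

$$|A^{-1}(\xi^*-\hat x)|\le1,\qquad|A^T(\eta^*-\hat y)|\le82d^{3/2}\sigma\le\tfrac12 .$$

Consequently (13) holds for the new data

$$\bar x+M\hat x,\qquad\bar y+\tau M^{-T}\hat y,\qquad MA,\qquad\tau/2 .$$

Finally, $\|A\|\le4d^{3/2}$ and $\|A^{-1}\|\le1/(2\delta)$. Q.E.D.

One iteration of the algorithm forms the chain (14), computes the tables of Proposition 4, and applies Proposition 5. The problems of width $d-1$ arising in Proposition 3 are solved recursively. We stop when $\tau\le\varepsilon^3/(320N^3)$. For each $0<j<N$ we then find $(p,q)$ within 1 of the minimum that defines $h_j(0,0)$, and output $x_j=q$.

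PROPOSITION 6. *Fix $d\ge1$. For every chain of width $d$, the algorithm returns a feasible $x$ with $F(x)\le\min F+\varepsilon$ within the bounds* (3). *Each $f_j$ is evaluated $\Lambda^{O(d^2)}$ times. The evaluations may have absolute errors of order $(\varepsilon/N)^{cd}$, for a suitable absolute constant $c$.*

*Proof.* We argue by induction on $d$, the case of width zero being trivial. Propositions 3–5 show that (13) is maintained.

At the final point $(p,q)$, the expression minimized in (14), with $a=b=0$, is at most $\tilde f_j^*+3$. By (15) it is at least $\tilde f_j^*-2+\mu|q-x_j^*|^2/(2\tau)$. Hence

$$|q-x_j^*|\le\sqrt{10\tau/\mu}\le\varepsilon/(4N),$$

which proves correctness.

*Rounds.* There are $O(\Lambda)$ iterations. Each passes through $O(\log N)$ interval lengths, and at each length Proposition 3 makes $O(\log^5N)$ successive calls at width $d-1$. These calls have at most $N$ stages and accuracy of order $1/\log N$, so their parameter $\Lambda$ is $O(\log N)$. By induction the number of rounds is $O((\log N)^{7d-1}\Lambda)$.

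*Stage computations.* Passing from one width to the next introduces at most four nested convex programs: (14), a conjugation, the extension (4), and the minimization over $\lambda_t^\pm$. Each has at most $2d$ variables and is posed on a product of balls. So every function used is obtained from a single $f_j$ by $O(d)$ nested programs.

By Proposition 5 and (13), the oscillation of every objective in these programs is at most $2^{O(\Lambda^2)}$. Each level of the recursion tightens the required accuracy by a factor polynomial in $\varepsilon/N$, arising from $\tau$ and from sums over stages. By Proposition 2, one stage computation takes $\Lambda^{O(d^2)}$ operations and evaluations of $f_j$, of the stated accuracy.

*Work and depth.* Intervals of equal length have disjoint stages, and each needs $2|S|^2$ applications of Proposition 3. Thus each stage takes part in $\Lambda^{O(d)}$ recursive calls at the next width, and in $\Lambda^{O(d^2)}$ calls overall.

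The remaining operations are sums, prefix sums and prefix maxima along intervals, together with searches over at most $|S|^{O(d)}$ possibilities. In each call these take $\Lambda^{O(d^2)}$ work per stage and $\Lambda^{O(d^2)}$ depth. The bounds (3) follow. Q.E.D.

## 3. Extensions to bounded pathwidth, linear constraints and saddle points.

Let $S_1,\dots,S_N$ be sets of variables, each of size at most $d$, such that every variable belongs to a nonempty run of consecutive sets. Such a list is a path decomposition. Banded problems are the simplest example.

PROPOSITION 7. *Fix $d$, and suppose that such a decomposition is given. Let $\Phi(y)=\sum_j\phi_j(y)$, where $\phi_j$ is a convex function on $R^{S_j}$ with Lipschitz constant $G\ge1$. Then $\Phi$ can be minimized to accuracy $\varepsilon$ subject to $-1\le y\le1$ within the bounds* (3), *with $\Lambda=\log(NG/\varepsilon)$.*

*The same bounds hold with one linear equality or inequality on each $S_j$, provided that the problem is feasible and the coefficient vectors have norm at most $G$. In that case the output satisfies $-1\le y\le1$, its cost is at most the optimal value plus $\varepsilon$, and its total violation of the linear constraints is at most $\varepsilon$.*

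*Proof.* Let $x_j$, with $|x_j|\le\sqrt d$, hold copies of the variables in $S_j$. Let $\Delta_j$ be the $\ell_1$ distance from $x_j$ to the cube, plus the $\ell_1$ disagreement between $x_{j-1}$ and $x_j$ on their common variables. Put $f_j=\phi_j(x_j)+NG\Delta_j$. Then $\min F\le\min\Phi$.

Given $x$, form $y$ by reading each variable from its first copy and clipping it to $[-1,1]$. On each $S_j$, the vectors $y$ and $x_j$ differ by at most $\sum_i\Delta_i$. Hence $\Phi(y)\le F(x)$. Now rescale and apply Proposition 6.

For the last assertion, note that the oscillation of $\Phi$ on the cube is at most $\Omega=2NG\sqrt d$. Add to each $\phi_j$ the violation of its constraint multiplied by $(\Omega+1)/\varepsilon$, and apply the first part. Q.E.D.

Several constraints on the same set are handled by repeating that set. A fixed number of dense constraints, such as the simplex constraint of [1, §3], can be included by carrying their partial sums as additional variables.

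PROPOSITION 8. *Fix $d$. Let $\psi_j(a,b,p,q)$ be convex in $(a,b)$, concave in $(p,q)$, and 1-Lipschitz in each argument on $B^4$. Then*

$$\Psi(x)=\max_{w\in B^{N+1}}\sum_j\psi_j(x_{j-1},x_j,w_{j-1},w_j)$$

*can be minimized over $B^{N+1}$ to accuracy $\varepsilon$ within the bounds* (3), *with $d$ replaced by $2d$.*

*Proof.* For fixed $x$, the functions $-\psi_j$ form a chain in $w$. Proposition 1(b), applied to the conjugate of this chain, gives

$$\Psi(x)=\min_{v\in B^{N+1},\ v_0=v_N=0}\ \sum_j\max_{p,q\in B}\big\{\psi_j(x_{j-1},x_j,p,q)+\langle v_j,q\rangle-\langle v_{j-1},p\rangle\big\}.$$

Each summand is convex and $\sqrt2$-Lipschitz in each of the pairs $(x_{j-1},v_{j-1})$ and $(x_j,v_j)$. Extend the summands as in (4), with coefficient $\sqrt2$, from $B\times B$ to the ball of radius $\sqrt2$ in $R^{2d}$. Rescale, apply Proposition 6, and project the result on $B\times B$. Q.E.D.

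## 4. Application in discrete-time optimal control.

Consider the problem

$$\text{minimize } J(u)=\sum_{i=0}^{N-1}g_i(x_{i+1},u_i)\qquad\text{subject to } x_{i+1}=A_ix_i+C_iu_i,\quad u_i\in[-1,1]^r, \tag{18}$$

where $x_0\in R^d$ is given. Let $\Theta\ge1$ bound $|x_0|$, the norms $\|C_i\|$, and the norms of all products $A_iA_{i-1}\cdots A_k$. Every reachable state then has norm at most $R=\Theta^2(1+N\sqrt r)$. Assume that each $g_i$ is convex, with Lipschitz constant $G\ge1$, on $\{|x|\le R\}\times[-1,1]^r$.

PROPOSITION 9. *Fix $d$ and $r$, and put $\Lambda=\log(N\Theta G/\varepsilon)$. A control sequence that satisfies the bounds in* (18) *exactly and has $J(u)\le\min J+\varepsilon$ can be found in $O((\log N)^{7d}\Lambda)$ rounds, with work $N\Lambda^{O(d^2+r)}$ and depth $\Lambda^{O(d^2+r)}$.*

*Proof.* For $|a|,|b|\le R$ define

$$f_{i+1}(a,b)=\min_{u_i\in[-1,1]^r}\{g_i(b,u_i)+N\Theta G\,|b-A_ia-C_iu_i|\},$$

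with $a$ fixed at $x_0$ in $f_1$. These functions are convex, their Lipschitz constants are polynomial in $N,\Theta,G$, and they can be evaluated by Proposition 2. Clearly $\min F\le\min J$.

Conversely, take any states of norm at most $R$ and any feasible controls, and let $\rho$ be the sum of the norms of their residuals in the system equation. The true trajectory of these controls differs from the chosen states by at most $\Theta\rho$ at every time. So $J(u)$ exceeds the sum of the $g_i$ at the chosen states by at most $N\Theta G\rho$, which is the penalty.

It remains to rescale, minimize $F$ to accuracy $\varepsilon/2$ by Proposition 6, and recover each $u_i$ to accuracy $\varepsilon/(2N)$ in value. Q.E.D.

The depth is polylogarithmic in $N/\varepsilon$ whenever $\Theta$ and $G$ are polynomially bounded. This allows integrators, undamped oscillators, time-varying systems and zero control weights. It includes the example of [1, §4] as its discretization is refined. No controllability is required, and the number of binding constraints plays no role.

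The finite identification property of [1] also has a quantitative counterpart. Suppose that $J$ is a quadratic with Hessian eigenvalues in $[m_1,m_2]$, where $m_1>0$, and that strict complementarity holds with margin $\gamma>0$. By this we mean that each coordinate of the solution $u^*$ is either at distance at least $\gamma$ from its bounds, or at a bound with partial derivative at least $\gamma$ in absolute value.

Apply Proposition 9 with $\varepsilon\le m_1\gamma^2/(4(1+m_2)^2)$. The output satisfies $(1+m_2)|u-u^*|<\gamma$. Hence the coordinates of $u-\nabla J(u)$ that lie outside $[-1,1]$ identify exactly the binding constraints at $u^*$. Fixing these coordinates and taking one Newton step in the others gives $u^*$. The margin and the condition number enter the cost only through their logarithms.

The exponents in (3) grow with the width, and the argument uses the linear order of the stages. We do not obtain bounds polynomial in $d$, nor the analogous result for general trees.
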